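\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\He}{He}

\begin{document}

\title{\bf\Large The Price of Blinding in Active Clinical Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
An active clinical trial learns an individualized treatment rule by recruiting the patients whose treatment effect appears to be small. The design of Minsker, Zhao and Cheng does this by unblinding every patient during the trial, although its eligibility criterion depends only on the size of the effect. We determine how far this use of unblinded data can be reduced. For Lipschitz mean outcomes, covariates of intrinsic dimension $d$ and margin exponent $0<\gamma\le d$, we find the minimax regret, up to constants, of trials that randomize $N$ patients by fair coins and designate at most $B$ of them at enrollment for interim unblinding. When $\gamma>1$, the lower bound requires a geometric condition on the covariate distribution. For $B=0$ and binary outcomes, active recruitment does not improve the passive rate. If the noise has the same law in both arms and its $k$th cumulant, $k$ even, does not vary with the covariates, then under moment conditions the fully blinded rate is $N^{-\frac{1+\gamma}{2+d}\cdot\frac{2k+d}{2k+d-\gamma}}$. This lies strictly between the passive and unblinded rates. Homoscedastic Gaussian noise gives $k=2$, and heteroscedastic Gaussian noise gives $k=4$. In all these models the unblinded rate requires $B$ of order $N$. In contrast, randomizing freely chosen pairs of patients attains it without revealing any assignment.
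\end{abstract}

\section{Introduction}

The treatment that works best for one patient may be the wrong choice for another. An individualized treatment rule (ITR) chooses the treatment from baseline covariates, and it is usually estimated from a randomized trial \citep{QM}. \citet{MZC} showed that a trial can be made more efficient for this purpose by closing enrollment, step by step, to patients whose best treatment has become clear. For Lipschitz mean outcomes, intrinsic dimension $d$ and margin exponent $\gamma$, their \emph{active clinical trial} with $N$ patients has regret $N^{-(1+\gamma)/(2+d-\gamma)}$ up to logarithms. The rate of passive recruitment is $N^{-(1+\gamma)/(2+d)}$.

The active exponent cannot be improved \citep{Minsker}. The design, however, compares the two arms at every interim step, in every part of the covariate space that is still open. Access to such comparisons is tightly restricted in practice, because it can change the behavior of investigators and patients. Regulators accordingly distinguish adaptations based on comparative data from those based on pooled data \citep{FDA}.

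There is a specific reason to hope that an active trial could stay blinded. It enrolls a patient when the \emph{absolute value} of the treatment effect is small, and it needs the sign only at the final analysis. Pooled outcomes can reveal the absolute value, for example through an inflated variance. We therefore ask how many assignments must be revealed during the trial to reach a given regret, and how much of the gain survives when none are.

We answer both questions up to constant factors. Our main result is a lower bound for all sequential trials that randomize by fair coins and have at most $B$ open (unblinded) patients. It holds for every $d$-dimensional covariate distribution in the sense of \citet{MZC} if $\gamma\le1$, and under a geometric condition if $1<\gamma\le d$. A matching design needs no knowledge of $\gamma$. The answer depends on the outcome noise, which has no effect on the unblinded exponent. For $d=2$ and $\gamma=1$, the unblinded rate is $N^{-2/3}$. The fully blinded rate is $N^{-3/5}$ for Gaussian noise of constant variance, $N^{-5/9}$ for Gaussian noise with an unknown Lipschitz variance function, and $N^{-1/2}$ for binary outcomes. We also show that the restriction to independent coins is essential, by constructing a trial with blocks of size two that attains the unblinded rate with $B=0$.

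Our work is related to nonparametric active learning. The passive rate is due to \citet{AT}, and active rates were obtained by \citet{CN}, \citet{Minsker} and \citet{LCK}. In these papers the sampler sees everything that the final estimator sees. This corresponds to $B=N$, where our bounds recover the known exponent. Our lower bound uses the usual small regions with random signs, and hides them at random locations. \citet{KYZ} used a random construction to show that active learning can fail to help under a different margin condition. Here the hidden regions can be found at a cost, and that cost determines the rate. Adaptive enrichment designs \citep{Follmann,SS,Shao} also revise enrollment, but they use comparative data and seek large effects.

A second related topic is inference from blinded data. \citet{GS} treated pooled outcomes as a normal mixture in order to revise the sample size, and \citet{PP} studied tests after blinded adaptation. \citet{Meulen} and \citet{XG} observed that randomization blocks carry information that survives blinding; our paired design builds on this observation. The separation of two nearly equal normal components can be estimated from $n$ observations at rate $n^{-1/4}$ when the variance is known \citep{Chen}, and at rate $n^{-1/8}$ when it is not \citep[see][]{Dwivedi}. These facts underlie our cases $k=2$ and $k=4$. To our knowledge, minimax rates for blinded or partly blinded active recruitment have not been obtained before.

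Section~\ref{sec:method} describes the trials under study and our design. Section~\ref{sec:theory} states the bounds, Section~\ref{sec:size} translates them into sample sizes, and Section~\ref{sec:disc} contains a discussion. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Treatment Rules and Blinded Trials}

A patient has covariates $X\in\RR^p$ with known population distribution $\Pi$, receives a treatment $A\in\{-1,1\}$, and has an outcome $R$, with larger values preferred. Put
\[
\eta_a(x)=\E[R\mid X=x,A=a],\qquad f^*=\eta_1-\eta_{-1},\qquad \mu=(\eta_1+\eta_{-1})/2 .
\]
The value of a rule $D$ is $V(D)=\int\eta_{D(x)}(x)\,d\Pi(x)$. It is maximized by $D^*=\sign(f^*)$, where $\sign(0)=1$, and the \emph{regret} of $D$ is
\begin{equation}\label{eq:regret}
V(D^*)-V(D)=\int|f^*|\,I\{D\ne D^*\}\,d\Pi .
\end{equation}
We write $\Pi_S$ for $\Pi$ conditioned on $S$, and $\ball(x,\rho)$ for a closed Euclidean ball.

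For integers $N\ge1$ and $0\le B\le N$, an \emph{$(N,B)$-trial} enrolls at most $N$ patients as follows.
\begin{enumerate}
\item Using the interim data and external randomness, the recruiter chooses $X_i\in\supp(\Pi)$ and declares patient $i$ either \emph{open} or \emph{blinded}. At most $B$ patients are open.
\item A fresh fair coin determines $A_i$, and $R_i$ is drawn from the law of $R$ given $(X_i,A_i)$.
\item The pair $(X_i,R_i)$ joins the interim data. So does $A_i$ if the patient is open.
\end{enumerate}
When enrollment ends, \emph{all} assignments are revealed, and the estimated rule $\widehat D$ may use all the data. If $B=0$, the law of the interim data is unchanged when the two arms are interchanged on any set of covariate values. The recruiter then has no evidence about which treatment is better for anyone.

A \emph{paired trial} has no open patients and enrolls two patients at a time. The recruiter chooses both covariate values, and the two patients receive $A$ and $-A$ for a hidden fair coin $A$. Their outcomes are independent given the covariates and assignments.

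\subsection{Blinded Active Clinical Trials}

Let $\mathcal T_1,\mathcal T_2,\dots$ be nested partitions of $\supp(\Pi)$. The cells of $\mathcal T_l$, said to be of level $l$, have diameter of order $r_l=2^{-l}$; see (A3) below.

The recruiter needs a measurement of $|f^*|$ on a cell. A \emph{gauge of order $k$} is a procedure that, given a cell $T$ and an integer $m\ge1$, enrolls at most a constant times $m$ new patients, called \emph{probes}, and computes a reading $\widehat g_m(T)$ from their interim data. We require that there be numbers $g(T)$ and $g_0$, possibly unknown, such that
\begin{align}
&\E|\widehat g_m(T)-g(T)|^{2q}\le C_q\,m^{-q}\quad\text{for every integer }q\ge1,\label{eq:G1}\\
&c_g|f^*(x)|^k-C_gr_l^k\le g(T)-g_0\le C_g\big(|f^*(x)|^k+r_l^k\big)\quad\text{for }x\in T\in\mathcal T_l,\ l\ge1.\label{eq:G2}
\end{align}

Since $g_0$ is unknown, we compare each cell with the minimum of $g$ over the active cells. We estimate this minimum by the median elimination method of \citet{EMM}. Given a collection of cells, $\Delta\in(0,1]$ and $t\ge1$, the routine $\textsc{Min}(\Delta,t)$ runs in rounds $j=0,1,\dots$. In round $j$ it takes a new reading of each remaining cell with $m=\lceil t\Delta^{-2}(3/2)^j\rceil$. If only one cell remains, it returns that reading. Otherwise it keeps the half of the cells, rounded up, with the lowest readings.

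\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} integers $N\ge1$ and $0\le n\le N$, and a gauge of order $k$.
\begin{enumerate}
\item Set $S_0=S_1=\supp(\Pi)$ and enroll a cohort of $N_0=N$ patients from $\Pi$. If $n=0$, go to Step 3.
\item For $l=1,2,\dots$, put $w_l=\Pi(S_l)\,r_l^{-(2k+d)}/n$. If $S_l$ is empty or $\sum_{j=1}^l\sqrt{w_j}>1$, go to Step 3. Otherwise put $t_l=w_l^{-1/2}$ and carry out stage $l$:
\begin{enumerate}
\item Enroll a cohort of $N_l=\lceil N\sqrt{w_l}\rceil$ patients from $\Pi_{S_l}$.
\item Take a reading $\widehat g(T)$ of each level-$l$ cell $T\subset S_l$ with $m=\lceil t_lr_l^{-2k}\rceil$. Apply $\textsc{Min}(r_l^k,t_l)$ to these cells to obtain $\widehat g_{\min}$.
\item Let $S_{l+1}$ be the union of the cells with $\widehat g(T)\le\widehat g_{\min}+(3C_g+2)r_l^k$.
\end{enumerate}
\item Unblind the cohorts. Given $x$, consider the enrolled cohorts with $x\in S_l$, and select the one with the largest intensity $N_l/\Pi(S_l)$. Call this intensity $\nu(x)$, put $b(x)=\nu(x)^{-1/(2+d)}$, and output
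\[
\widehat D(x)=\sign\Big(\sum_{i\text{ in the selected cohort}}A_iR_i\,I\{\|X_i-x\|\le b(x)\}\Big).
\]
\end{enumerate}

The shrinking active sets $S_l$ follow \citet{Minsker} and \citet{MZC}. Two features differ from their designs. Only the probes influence eligibility, and their budget $n$ is separate from $N$. Also, the final bandwidth $b(x)$ can be far smaller than the finest cells that the recruiter resolves.

\subsection{Gauge Construction}\label{sec:gauge}

\subsubsection{Open Patients}
Recruit $m$ open patients from $\Pi_T$ and set $\widehat g_m(T)=|2m^{-1}\sum_iA_iR_i|$. This gauge has order~1.

\subsubsection{Pooled Cumulants}
Let $k$ be even, and suppose that the noise $R-\eta_A(X)$ is independent of $A$ given $X$. Writing $\kappa_k$ for the $k$th cumulant, we have
\begin{equation}\label{eq:cum}
\kappa_k(R\mid X=x)=\kappa_k(\text{noise}\mid X=x)+\beta_k\,(f^*(x)/2)^k .
\end{equation}
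Here $\beta_k=\kappa_k(A)$ is $2^k(2^k-1)/k$ times the $k$th Bernoulli number, so it is nonzero. For example, $\beta_2=1$ and $\beta_4=-2$. If the noise cumulant does not depend on $x$, blinded patients provide a gauge of order $k$.

For $k=2$, recruit $2m$ patients from $\Pi_T$ and average $(R_{2i-1}-R_{2i})^2/2$ over $i\le m$. For $k\ge4$ and $T\in\mathcal T_l$, fix a cell $T'\subset T$ of level $kl$. The cumulant $\kappa_k$ is a linear combination of products of at most $k$ moments. Estimating each factor from a different patient gives a polynomial in $k$ outcomes that is unbiased for $\kappa_k$. Average this polynomial over $m$ groups of $k$ patients from $\Pi_{T'}$, and divide by $\beta_k$.

\subsubsection{Pairs}
In a paired trial, we pair a patient from $T$ with one from the whole population. Let $\Phi(x)$ be the vector, indexed by all cells of all levels, whose coordinate at $W\in\mathcal T_j$ is $2^{-j}I\{x\in W\}$. Its $\ell^2$ norm is at most 1. Enroll a pair with independent covariates $X\sim\Pi_T$, $X'\sim\Pi$ and outcomes $R,R'$. Let $\widetilde R$ be the first outcome of a second, independent pair of the same kind. The reading is the $\ell^2$ norm of the average of $m$ independent copies of $(\widetilde R-R)R'\Phi(X')$. This gauge has order 1.

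\section{Theoretical Analysis}\label{sec:theory}

We fix $0<\gamma\le d$ and use the following conditions.
\begin{description}
\item[(A0)] The functions $\eta_1$ and $\eta_{-1}$ are $L$-Lipschitz on $\RR^p$.
\item[(A1)] $\E[e^{|R|/M}\mid X=x,A=a]\le3$ for all $x$ and $a$.
\item[(A2$_k$)] For the even integer $k\ge2$, the law of $R-\eta_a(x)$ given $(X,A)=(x,a)$ does not depend on $a$, its first $k$ moments are $L$-Lipschitz in $x$, and its $k$th cumulant does not depend on $x$.
\item[(A3)] There are nested finite Borel partitions $\mathcal T_l$ of $\supp(\Pi)$, with $\mathcal T_1=\{\supp(\Pi)\}$, such that each $T\in\mathcal T_l$ has diameter at most $K_1r_l$ and
\[
c_1\rho^d\le\Pi(\ball(x,\rho)\cap T)\le c_2\rho^d\qquad\text{for }x\in T,\ 0<\rho\le r_l .
\]
\item[(A4)] $\Pi(|f^*|\le t)\le K_2t^\gamma$ for all $t>0$.
\item[(A5)] There are $\Lambda\ge3$, $K_3$ and $h_0>0$ such that, for all $z\in\supp(\Pi)$ and $0<h\le h_0$, some $\rho\in[2h,\Lambda h]$ satisfies
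\[
\Pi\big(x:\ \big|\|x-z\|-\rho\big|\le t\big)\le K_3h^d(t/h)^\gamma\qquad\text{for }0<t\le h .
\]
\end{description}
For a fixed $\Pi$, let $\mathcal P_\infty$ be the class of outcome laws satisfying (A0), (A1) and (A4). Let $\mathcal P_k$ be the subclass that also satisfies (A2$_k$).

Conditions (A0), (A3) and (A4) are those of \citet{MZC}, and (A1) is weaker than their assumption $|R|\le M$. Condition (A2$_2$) covers the homoscedastic Gaussian noise of their simulations. Condition (A2$_4$) covers Gaussian noise with an unknown bounded Lipschitz variance function common to both arms.

Condition (A5) is used only for lower bounds. It follows from (A3) when $\gamma\le1$, and in each dimension $d$ some $\Pi$ satisfies both conditions for every $\gamma\le d$ (Lemma~\ref{lem:geom}). A condition of this kind is necessary when $\gamma>1$. Indeed, let $\Pi$ be uniform on a cube. If a Lipschitz $f^*$ takes both signs there, it vanishes on each segment in a tube of parallel segments, so $\Pi(|f^*|\le t)\ge ct$ for small $t$. Thus $\gamma>1$ forces one treatment to be best for everybody, and an ordinary two-arm comparison finds it.

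For $k\in\{2,4,\dots\}\cup\{\infty\}$, define
\begin{equation}\label{eq:rate}
\psi_k(N,B)=\Big[N\cdot\max\Big\{N^{\frac{\gamma}{2k+d-\gamma}},\ B^{\frac{\gamma}{2+d-\gamma}}\Big\}\Big]^{-\frac{1+\gamma}{2+d}},
\end{equation}
where the first entry of the maximum is 1 if $k=\infty$. The constants $c,C>0$ in the theorems do not depend on $N$ or $B$.

\begin{thm}\label{thm:lower}
Let $\Pi$ satisfy (A3) and, if $\gamma>1$, also (A5). Let $k\in\{2,4,\dots\}\cup\{\infty\}$, and let $L$, $M$ and $K_2$ exceed a constant depending on $\Pi$, $\gamma$ and $k$. Then every $(N,B)$-trial satisfies
\[
\sup_{P\in\mathcal P_k}\E\big[V(D^*)-V(\widehat D)\big]\ge c\,\psi_k(N,B).
\]
The supremum may be restricted to binary outcomes if $k=\infty$, to standard Gaussian noise if $k=2$, and to Gaussian noise if $k=4$.
\end{thm}

\begin{thm}\label{thm:upper}
Let $\Pi$ satisfy (A3), and let $k\in\{2,4,\dots\}\cup\{\infty\}$. For all $N$ and $B$ there is an $(N,B)$-trial, consisting of at most two runs of Algorithm 1, with
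\[
\sup_{P\in\mathcal P_k}\E\big[V(D^*)-V(\widehat D)\big]\le C\,\psi_k(N,B).
\]
The trial depends on $\Pi$, $L$, $M$ and $k$. It does not depend on $\gamma$, $K_2$ or the value of the noise cumulant.
\end{thm}

The rate reflects two scales. Locating the set $\{|f^*|\le r\}$ means examining about $r^{\gamma-d}$ cells. Each costs $r^{-2}$ open patients or $r^{-2k}$ blinded ones, and this fixes the finest resolution $r$ that the recruiter can reach. The $N$ patients are then spread over a set of mass $r^\gamma$. After unblinding they resolve effects down to $h=(r^\gamma/N)^{1/(2+d)}$, for a regret of $h^{1+\gamma}$. Theorem~\ref{thm:lower} shows that no sequential strategy does better.

With independent coins, the pooled law is an even function of the local effect, so it responds to a small effect at second order at best. In a pair, the covariance of the two outcomes is $-f^*(X)f^*(X')/4$. This is of first order in $f^*(X)$ when the partner has a large effect, which leads to a different answer.

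\begin{thm}\label{thm:pair}
Let $\Pi$ satisfy (A3). There is a paired trial with at most $N$ patients, not depending on $\gamma$ or $K_2$, with
\[
\sup_{P\in\mathcal P_\infty}\E\big[V(D^*)-V(\widehat D)\big]\le CN^{-\frac{1+\gamma}{2+d-\gamma}} .
\]
Under the conditions of Theorem~\ref{thm:lower}, no paired trial has worst-case regret of smaller order.
\end{thm}

Patients with large effects are the ones that an unblinded active trial excludes. In the paired design they supply the information that guides recruitment.

\section{Sample Size Consideration}\label{sec:size}

Assume the conditions of Theorem~\ref{thm:lower}. Inverting \eqref{eq:rate} shows that a fully blinded trial with coin randomization needs
\[
N\asymp\epsilon^{-s},\qquad s=\frac{2+d}{1+\gamma}\Big(1-\frac{\gamma}{2k+d}\Big),
\]
to reach a small worst-case expected regret $\epsilon$ over $\mathcal P_k$. The same formula with $k=1$ applies to unblinded trials and to paired trials. Table~\ref{tab} lists some values.

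\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline\hline
Trial and outcome model & $k$ & $d=2$ & $d=3$ & $d=8$\\
\hline
Passive; or blinded with binary outcomes & $\infty$ & $2$ & $5/2$ & $5$\\
Blinded, heteroscedastic Gaussian noise & $4$ & $9/5$ & $25/11$ & $75/16$\\
Blinded, homoscedastic Gaussian noise & $2$ & $5/3$ & $15/7$ & $55/12$\\
Unblinded; or paired & $1$ & $3/2$ & $2$ & $9/2$\\
\hline\hline
\end{tabular}
\caption{The optimal sample size exponent $s$ for $\gamma=1$.}\label{tab}
\end{table}

Formula \eqref{eq:rate} also gives the value of an open subsample. Opening up to $N^{(2+d-\gamma)/(2k+d-\gamma)}$ patients does not improve the order of the regret. For $d=2$, $\gamma=1$ and $k=2$, this threshold is $N^{3/5}$. Beyond it, the regret is proportional to $B^{-\gamma(1+\gamma)/\{(2+d)(2+d-\gamma)\}}$ all the way to $B=N$. Hence a trial with coin randomization that matches the bound of \citet{MZC} up to logarithms must open at least $N/(\log N)^{O(1)}$ patients. This holds even if the noise is known to be standard Gaussian.

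\section{Discussion}\label{sec:disc}

Under coin randomization, the unblinding in the active clinical trial of \citet{MZC} cannot be reduced by any power of $N$ without a loss in the exponent. Part of the gain survives full blinding when an even noise cumulant is stable across patients. All of it survives under pairing. The paired design protects less, because its interim data determine $f^*$ in the limit up to one global sign. A recruiter who knows the better treatment in one subgroup could then infer it elsewhere.

Our results concern orders of magnitude, and we have not tuned the constants or run simulations. As in the original design, $N$ counts only randomized patients. Screening can be expensive, especially for the gauges with $k\ge4$, which recruit from very small cells. Natural extensions would limit the number of screened patients, require the members of a block to have similar covariates, or allow the recruiter to open a patient after seeing the outcome. Our theorems do not determine the rates in these models.

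\appendix
\section{Technical Proofs}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\Pi$, $\gamma$, $k$, the constants in the assumptions, and the moment order $q$ where one appears. We write $f=f^*$.

\subsection{Geometry of $\supp(\Pi)$}

Condition (A3) implies that $\Pi(\ball(x,\rho))\lesssim\rho^d$ for all $x\in\RR^p$ and $\rho>0$. The reverse bound holds for $x\in\supp(\Pi)$ and $\rho\le1$. Each cell of level $l$ has mass $\asymp r_l^d$.

\begin{lemma}\label{lem:geom}
If $\gamma\le1$, then (A3) implies (A5). For each integer $d\ge1$ there are $p$ and a distribution $\Pi$ on $\RR^p$ that satisfies (A3), and satisfies (A5) for every $\gamma$.
\end{lemma}

\begin{proof}
The first claim follows from a standard maximal function argument. Let $\sigma$ be the law of $\|X-z\|$ restricted to $[0,4h]$; its mass is $\lesssim h^d$. By the weak type $(1,1)$ maximal inequality, the set
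\[
\Big\{\rho:\ \sup_{t>0}t^{-1}\sigma([\rho-t,\rho+t])>K_3h^{d-1}\Big\}
\]
has Lebesgue measure less than $h$ if $K_3$ is large. Choose $\rho\in[2h,3h]$ outside this set, and use $t/h\le(t/h)^\gamma$.

For the second claim, let $p=jd$ and $\vartheta=2^{-j}$, with $j$ so large that $2\sqrt p\,\vartheta\le1/8$. Let $\Pi$ be the law of $\sum_{i\ge0}\vartheta^i\omega_i$, where the $\omega_i$ are independent and uniform on $\{0,1\}^p$. Fixing $\omega_0,\dots,\omega_{i-1}$ defines a cylinder of generation $i$. It has mass $\vartheta^{id}$ and diameter at most $2\sqrt p\,\vartheta^i\le\vartheta^{i-1}/8$. For $i\ge1$, its distance from the rest of the support is at least $\vartheta^{i-1}/2$. Hence (A3) holds when $\mathcal T_l$ consists of the cylinders of generation $\lfloor(l-1)/j\rfloor$. A sphere of radius $\rho=\vartheta^{i-1}/4$ centered in the support is at distance at least $\rho/2$ from the support. For $h\le1/16$ one such radius lies in $[4h,4h/\vartheta]$, and then the set in (A5) is null.
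\end{proof}

\subsection{Properties of the Gauges and the Final Rule}

\begin{lemma}\label{lem:gauge}
The open and paired gauges satisfy \eqref{eq:G1} and \eqref{eq:G2} with order 1, uniformly over $\mathcal P_\infty$. The cumulant gauge satisfies them with order $k$, uniformly over $\mathcal P_k$. In each case $C_g$ depends only on $L$, $M$, $K_1$ and $k$.
\end{lemma}

\begin{proof}
Each reading is an average of i.i.d.\ terms, or the norm of such an average. By (A1), the terms have uniformly bounded moments of each order. Let $g(T)$ be their mean, or the norm of their mean, respectively. Then \eqref{eq:G1} follows from the Marcinkiewicz--Zygmund inequality, which also holds in $\ell^2$.

Let $T\in\mathcal T_l$ and $f_T=\int f\,d\Pi_T$. The oscillation of $f$ on $T$ is at most $2LK_1r_l$. Hence
\begin{equation}\label{eq:osc}
|f(x)|^k\le2^{k-1}\big(|f(x')|^k+(2LK_1r_l)^k\big)\qquad\text{for all }x,x'\in T .
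\end{equation}
For the open gauge, $g(T)=|f_T|$, and \eqref{eq:G2} holds with $g_0=0$. For $k=2$,
\[
g(T)=g_0+\tfrac14\int f^2\,d\Pi_T+\operatorname{Var}_{\Pi_T}(\mu),
\]
where $g_0$ is the noise variance. The last term is at most $(LK_1r_l)^2$, so \eqref{eq:osc} gives \eqref{eq:G2}.

For $k\ge4$, the first $k$ moments of $R$ given $X=x$ are bounded and Lipschitz in $x$. The cell $T'$ has diameter at most $K_1r_l^k$. Thus the moments of $R$ under $X\sim\Pi_{T'}$ are within $O(r_l^k)$ of those at any $x'\in T'$, and the same holds for the $k$th cumulant. By \eqref{eq:cum},
\[
g(T)=g_0+(f(x')/2)^k+O(r_l^k),
\]
where $\beta_kg_0$ is the noise cumulant. Again \eqref{eq:osc} gives \eqref{eq:G2}.

In a pair, $\E[RR'\mid X,X']=\mu(X)\mu(X')-f(X)f(X')/4$. Therefore $g(T)=v|f_T|$, where $v=\frac14\|\int f\Phi\,d\Pi\|$. The number $v$ is bounded above in terms of $M$. By (A4), some $x_0\in\supp(\Pi)$ has $|f(x_0)|>t_0:=(2K_2)^{-1/\gamma}$. Let $j$ be the first level with $2LK_1r_j\le t_0/2$, and let $W\in\mathcal T_j$ contain $x_0$. The coordinate of $\int f\Phi\,d\Pi$ at $W$ has absolute value at least $2^{-j}c_1r_j^dt_0/2$. So $v\gtrsim1$, and \eqref{eq:G2} holds with $g_0=0$.
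\end{proof}

\begin{lemma}\label{lem:min}
Applied to $J$ cells, $\textsc{Min}(\Delta,t)$ uses $\lesssim Jt\Delta^{-2}$ probes. For every $q$, its output differs from the minimum of $g$ over these cells by more than $\Delta$ with probability $\lesssim t^{-q}$.
\end{lemma}

\begin{proof}
If round $j$ takes place, it involves $\lceil J2^{-j}\rceil\le2J2^{-j}$ cells. Summing over $j$ gives the cost.

Put $\Delta_j=0.9^j\Delta/20$, so that $\sum_j2\Delta_j=\Delta$. Call a reading in round $j$ bad if its error exceeds $\Delta_j$. Since $1.5\cdot0.9^2>1.2$, \eqref{eq:G1} bounds the conditional probability of a bad reading by some $\pi_j\lesssim(1.2^jt)^{-q}$.

Suppose that round $j$ raises the minimum of $g$ over the remaining cells by more than $2\Delta_j$. Then either a fixed minimizing cell had a bad reading, or every retained cell did. At least half of the cells are retained, so Markov's inequality bounds the total probability of these events by $3\pi_j$. Sum over $j$ and include the error of the final reading.
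\end{proof}

\begin{lemma}\label{lem:final}
For $x\in\supp(\Pi)$ with $f(x)\ne0$ and every $q$, the conditional probability that $\widehat D(x)\ne D^*(x)$, given all probe data, is $\lesssim(b(x)/|f(x)|)^{2q}$.
\end{lemma}

\begin{proof}
Cohort data never influence the design. Given the probe data, the selected cohort is therefore an i.i.d.\ sample with covariate law $\Pi_{S_l}$. If $l\ge1$, its intensity is
\begin{equation}\label{eq:intensity}
N_l/\Pi(S_l)\ge(N/n)\,r_l^{-(2k+d)}\,t_l\ge r_l^{-(2+d)} .
\end{equation}
Thus $b=b(x)\le r_l$ if $l\ge1$, while $b\le1$ if $l=0$. By (A3), the expected number of cohort members in $\ball(x,b)$ is $\asymp\nu(x)b^d=b^{-2}$.

Let $a=|f(x)|$. We may assume $a\ge4Lb$, since the claim is trivial otherwise. Then $D^*(x)f\ge a/2$ on $\ball(x,b)$. As $\E[AR\mid X]=f(X)/2$, the sum in Step 3, multiplied by $D^*(x)$, has mean $\gtrsim ab^{-2}$. By Rosenthal's inequality, its central moment of order $2q$ is $\lesssim b^{-2q}+b^{-2}\lesssim b^{-2q}$. Markov's inequality completes the proof.
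\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\subsubsection{Outcome laws that mask the effect}

Throughout this proof, powers of the form $\rho^{2k}$ are read as 0 when $k=\infty$.

\begin{lemma}\label{lem:mask}
For $k\in\{2,4,\dots\}\cup\{\infty\}$, there are $u_0\in(0,1/4]$ and laws $Q_u$ with mean $u$, for $|u|\le u_0$, such that
\begin{equation}\label{eq:mask}
\KL(Q_u\,\|\,Q_0)\lesssim u^2,\qquad\KL\big(\tfrac12(Q_u+Q_{-u})\,\|\,Q_0\big)\lesssim u^{2k}.
\end{equation}
If $L$ and $M$ are large enough, then for every 2-Lipschitz $u:\RR^p\to[-u_0,u_0]$, the model $R\mid(X=x,A=a)\sim Q_{au(x)}$ satisfies (A0), (A1) and, for finite $k$, (A2$_k$).
\end{lemma}

\begin{proof}
We bound the $\chi^2$ divergences, which dominate the KL divergences. For $k=\infty$, take $Q_u(\{\pm1\})=(1\pm u)/2$. The two $\chi^2$ divergences are $u^2$ and 0.

For finite $k$, we construct an even entire function $G$ such that
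\begin{equation}\label{eq:Gcond}
G(z)\cosh z=1+O(z^k)\ \text{ as }z\to0,\qquad|G(z)|\lesssim e^{|z|^2/2},
\end{equation}
and such that $t\mapsto e^{t^2/2}G(ut)$ is the moment generating function of a noise law whose $k$th cumulant does not depend on $u$. We let $Q_u$ be this law shifted by $u$. For $k=2$, take $G=1$, which gives $Q_u=\mathcal N(u,1)$. For $k=4$, take $G(z)=e^{-z^2/2}$, which gives $Q_u=\mathcal N(u,1-u^2)$.

Let $\varphi$ be the standard normal density and $\He_n$ the monic Hermite polynomials. They are orthogonal in $L^2(\varphi)$ with squared norms $n!$, and $\int e^{ty}\He_n(y)\varphi(y)\,dy=t^ne^{t^2/2}$.

For $k\ge6$, let $\ell$ be the Taylor polynomial of $\log\cosh z$ of degree $k-2$. Let $G(z)=\sum_nb_nz^n$ be the Taylor polynomial of $e^{-\ell(z)}$ of degree $k$, plus $Cz^{k+2}$. For large $C$ we have $G(z)\gtrsim1+z^{k+2}$ on $\RR$. Also $\log G(z)=-\ell(z)+O(z^{k+2})$. This gives \eqref{eq:Gcond} and shows that $\log G$ has no term of degree $k$. Moreover,
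\[
\sum_nb_nu^n\He_n(y)=G(uy)+O\big(u^2(1+|uy|^k)\big),
\]
which is positive for all $y$ if $u_0$ is small. Its product with $\varphi$ is the required noise density, and its $k$th cumulant is zero.

In each case the noise law is the same for $u$ and $-u$. Its moments are polynomials in $u$, and its exponential moments are bounded uniformly in $u$. This proves the assertions about (A0), (A1) and (A2$_k$).

It remains to prove \eqref{eq:mask}. The two laws being compared with $Q_0=\mathcal N(0,1)$ have moment generating functions $e^{t^2/2}F(ut)$, with $F(z)=e^zG(z)$ and $F(z)=G(z)\cosh z$, respectively. Write $F(z)=\sum_na_nz^n$. Since $|F(z)|\lesssim e^{|z|^2}$, Cauchy's estimate on the circle $|z|^2=n/2$ gives $n!\,a_n^2\lesssim(2e)^n$. For $|u|\le1/4$, the series $\sum_na_nu^n\He_n$ therefore converges in $L^2(\varphi)$. By uniqueness of moment generating functions, it is the likelihood ratio with respect to $Q_0$. The $\chi^2$ divergence is thus $\sum_{n\ge1}n!\,a_n^2u^{2n}$. This is $\lesssim u^2$ in the first case. In the second it is $\lesssim u^{2k}$, because $a_1=\dots=a_{k-1}=0$.
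\end{proof}

\subsubsection{Comparison inequality}

Fix a trial. For a measurable $u:\RR^p\to[-u_0,u_0]$, let $\PP_u$ be the law of the trial when outcomes follow $Q_{au(x)}$. For a set $O$, let $N(O)$ be the number of patients enrolled in $O$, and let $B(O)$ be the number of those who are open. We regard the recruiter's external randomness as part of the interim data.

\begin{lemma}\label{lem:compare}
Suppose that $|u|\le\rho$ on a Borel set $O$, and let $u'=u\,I_{O^c}$.
\begin{enumerate}
\item[(a)] If $F\subset\{N(O)\le n_0,\ B(O)\le b_0\}$ is determined by the interim data, then
\[
|\PP_u(F)-\PP_{u'}(F)|\lesssim(n_0\rho^{2k}+b_0\rho^2)^{1/2}.
\]
\item[(b)] If $F\subset\{N(O)\le n_0\}$ is any event, then $|\PP_u(F)-\PP_{u'}(F)|\lesssim(n_0\rho^2)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Modify the trial so that it aborts just before treating a patient who would violate a stated limit. Under either law, the probability of $F$ equals the probability that the modified trial does not abort and $F$ occurs.

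For (a), apply the chain rule for KL divergence to the interim data of the modified trial. The recruiter's choices and the patients outside $O$ contribute nothing. By \eqref{eq:mask}, a blinded patient in $O$ contributes $\lesssim\rho^{2k}$ and an open one contributes $\lesssim\rho^2$. Pinsker's inequality gives (a). For (b), apply the same argument to the full data, where each patient in $O$ contributes $\lesssim\rho^2$.
\end{proof}

\subsubsection{Main proof}

By Lemma~\ref{lem:geom}, (A5) holds in all cases. Define
\[
r_*=\min\big\{N^{-1/(2k+d-\gamma)},\ (B\vee1)^{-1/(2+d-\gamma)}\big\},\qquad h_*=(r_*^\gamma/N)^{1/(2+d)},
\]
where the first entry of the minimum is 1 if $k=\infty$. Then $\psi_k(N,B)=h_*^{1+\gamma}$. Also $h_*\le r_*$, because $Nr_*^{2+d-\gamma}\ge1$.

Let $\eps>0$ be a small constant with $\eps^2\le\min(u_0,h_0)$, to be chosen at the end. No implied constant below depends on $\eps$. Put
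\[
r=\eps^2r_*,\qquad h=\eps^2h_*,\qquad s=r(h/r)^{\gamma/d},\qquad H=h^{\gamma-d}.
\]
Then $h\le s\le r\le r^{\gamma/d}\le1$, and
\begin{equation}\label{eq:small}
Nr^{2k}r^{d-\gamma}\le\eps^4,\qquad Br^2r^{d-\gamma}\le\eps^4,\qquad Nh^{2+d}r^{-\gamma}\le\eps^4 .
\end{equation}

\medskip\noindent\emph{Step 1: the prior.}
Say that a cell of level $l$ has scale $\rho$ if $\rho/4<r_l\le\rho/2$. Fix a cell $U$ of scale $r^{\gamma/d}$. It splits into $J\asymp r^{\gamma-d}$ cells $T$ of scale $r$. Each $T$ splits into $\asymp(r/s)^d=(r/h)^\gamma$ cells of scale $s$. Choose one of these, $W_T$, uniformly at random and independently for each $T$.

Let $Z$ be a fixed maximal $3\Lambda h$-separated subset of $U$, and put $Z_W=Z\cap\bigcup_TW_T$. Covering and packing by balls give
\begin{equation}\label{eq:counts}
|Z|\gtrsim r^\gamma h^{-d},\qquad|Z_W\cap T|\lesssim(s/h)^d\asymp H/J .
\end{equation}
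Write $\mathbf E$ for expectation under the prior. Each $z\in Z$ belongs to $Z_W$ with probability $\asymp(h/r)^\gamma$. Hence $\mathbf E|Z_W|\gtrsim H$, while $|Z_W|\lesssim H$ always.

For each $z\in Z$, fix a radius $\rho_z\in[2h,\Lambda h]$ as in (A5). The balls $O_z=\ball(z,\rho_z)$ are disjoint. Let $\Sigma=\bigcup_{z\in Z_W}\partial O_z$, with $\dist(x,\emptyset)=\infty$, and draw independent fair signs $\xi_z$, $z\in Z$. Define $u$ by
\[
|u(x)|=\min\Big\{u_0,\ \min\{r,\dist(x,\Sigma)\}+\big(\dist(x,U)-(\Lambda+1)r\big)_+\Big\},
\]
with sign $\xi_z$ on $O_z$ for $z\in Z_W$, and positive sign elsewhere. The contrast is $f=2u$.

\medskip\noindent\emph{Step 2: the prior is supported on $\mathcal P_k$.}
The function $|u|$ is 2-Lipschitz and vanishes on $\Sigma$, and the sign of $u$ changes only across $\Sigma$. So $u$ is 2-Lipschitz, and Lemma~\ref{lem:mask} applies. To verify (A4), we bound the mass of $\{|u|\le t\}$.
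\begin{itemize}
\item If $t<h$, the set lies within distance $t$ of $\Sigma$. By (A5), its mass is $\lesssim Hh^d(t/h)^\gamma=t^\gamma$.
\item If $h\le t<r$, it lies within distance $(\Lambda+1)t$ of $\bigcup_TW_T$. Its mass is $\lesssim J(s+t)^d\lesssim h^\gamma+r^{\gamma-d}t^d\lesssim t^\gamma$.
\item If $r\le t<u_0$, it lies within distance $(\Lambda+2)t$ of $U$. Its mass is $\lesssim r^\gamma+t^d\lesssim t^\gamma$.
\end{itemize}
The case $t\ge u_0$ is trivial. Thus (A4) holds if $K_2$ is large enough.

\medskip\noindent\emph{Step 3: most selected balls receive few patients.}
Let $O_T=\{x:\dist(x,T)\le(\Lambda+1)r\}$. These sets have bounded overlap, because the cells $T$ are disjoint and have diameter $\lesssim r$ and mass $\gtrsim r^d$. We have $|u|\le r$ on $O_T$, and $O_z\subset O_T$ for $z\in Z\cap T$. Every point outside $O_T$ is farther than $r$ from all these balls. Hence the function $u^T=u\,I_{O_T^c}$ \emph{does not depend on $W_T$}.

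Put $n_0=N/(\eps J)$, $b_0=B/(\eps J)$ and $m_0=\eps^2h^{-2}$. The events
\[
E_T=\{N(O_T)\le n_0,\ B(O_T)\le b_0\},\qquad E_z=\{N(O_z)\le m_0\}
\]
are determined by the interim data. By \eqref{eq:small}, $n_0r^{2k}+b_0r^2\lesssim\eps^3$. For $z\in Z\cap T$, Lemma~\ref{lem:compare}(a) therefore gives
\begin{equation}\label{eq:three}
\PP_u(E_z^c)\le\PP_u(E_T^c)+\PP_{u^T}(E_T\cap E_z^c)+C\eps .
\end{equation}
We sum this inequality over $z\in Z_W$ and average over the prior.

By bounded overlap, $\sum_TN(O_T)\lesssim N$ and $\sum_TB(O_T)\lesssim B$. So the number of cells $T$ for which $E_T$ fails is always $\lesssim\eps J$. By \eqref{eq:counts}, the first term of \eqref{eq:three} contributes $\lesssim\eps H$.

On $E_T$, at most $n_0/m_0$ of the disjoint balls $O_z$, $z\in Z\cap T$, contain more than $m_0$ patients. Under the prior, the event $\{z\in Z_W\}$ is independent of $u^T$. The second term thus contributes at most a constant times
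\[
(h/r)^\gamma\sum_T\mathbf E\sum_{z\in Z\cap T}\PP_{u^T}(E_T\cap E_z^c)\le(h/r)^\gamma\frac{Jn_0}{m_0}=\eps^{-3}H\,Nh^{2+d}r^{-\gamma}\le\eps H .
\]
The third term also contributes $\lesssim\eps H$. We conclude that
\begin{equation}\label{eq:few}
\mathbf E\sum_{z\in Z_W}\PP_u(E_z^c)\lesssim\eps H .
\end{equation}

\medskip\noindent\emph{Step 4: their signs remain unknown after unblinding.}
Fix all the cells $W_T$, a point $z\in Z_W$, and all signs except $\xi_z$. Let $\PP_\pm$ be the laws corresponding to $\xi_z=\pm1$, and let $\PP'$ be the law obtained by setting $u=0$ on $O_z$. We have $|u|\le\Lambda h$ on $O_z$. By Lemma~\ref{lem:compare}(b), these three laws differ by $\lesssim\eps$ on every event contained in $E_z$.

For $x\in\ball(z,h)$ we have $|f(x)|\ge2h$ and $D^*(x)=\xi_z$. Moreover,
\[
\PP_+(\widehat D(x)=-1)+\PP_-(\widehat D(x)=1)\ge\PP'(E_z)-C\eps\ge\tfrac12\{\PP_+(E_z)+\PP_-(E_z)\}-C'\eps .
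\]
Averaging over the prior shows that, for all $z\in Z$ and $x\in\ball(z,h)\cap\supp(\Pi)$,
\[
\mathbf E\big[I\{z\in Z_W\}\,\PP_u(\widehat D(x)\ne D^*(x))\big]\ge e_z:=\tfrac12\,\mathbf E\big[I\{z\in Z_W\}(\PP_u(E_z)-C'\eps)\big].
\]
By \eqref{eq:few} and $\mathbf E|Z_W|\asymp H$, we have $\sum_ze_z\ge(c-C\eps)H$. Choose $\eps$ so that $C\eps\le c/2$. Then \eqref{eq:regret} bounds the prior average of the expected regret from below by
\[
\sum_{z\in Z}2h\,\Pi(\ball(z,h))\max(e_z,0)\gtrsim h^{1+d}H=\eps^{2(1+\gamma)}\psi_k(N,B).
\]
The restrictions on the outcome law stated in the theorem are met by the families in Lemma~\ref{lem:mask}.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

We first analyze one run of Algorithm 1 with inputs $N$, $n$ and a gauge of any order $k\ge1$.

\medskip\noindent\emph{Step 1: sample size.}
At stage $l$ there are at most $\Pi(S_l)/(c_1r_l^d)$ active cells. By Lemma~\ref{lem:min}, the number of probes at this stage is $\lesssim\Pi(S_l)r_l^{-(2k+d)}t_l=n\sqrt{w_l}$. If $S_l$ is nonempty, then $w_l\ge c_1r_l^{-2k}/n$. This shows that the algorithm terminates. It also gives $N\sqrt{w_l}\gtrsim1$, so that $N_l\lesssim N\sqrt{w_l}$. By the stopping rule, the run uses at most $C_0n$ probes and at most $C_0N$ patients in total, where $C_0\ge1$ depends only on $\Pi$ and $k$.

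\medskip\noindent\emph{Step 2: a pointwise claim implies the regret bound.}
Put $r=(n\vee1)^{-1/(2k+d-\gamma)}$ and $h=(r^\gamma/N)^{1/(2+d)}$. Fix $x\in\supp(\Pi)$, and write $a=|f(x)|$ and $y=a/h$. We claim that there are constants $c>0$ and $y_0\ge1$ such that, for every $q$,
\begin{equation}\label{eq:claim}
\PP\big(\nu(x)a^{2+d}<cy\big)\lesssim y^{-q}\qquad\text{whenever }y\ge y_0 .
\end{equation}
Outside this event, $b(x)/a\lesssim y^{-1/(2+d)}$. Since $q$ is arbitrary both here and in Lemma~\ref{lem:final}, we obtain $\PP(\widehat D(x)\ne D^*(x))\lesssim\min\{1,y^{-(d+2)}\}$. By \eqref{eq:regret} and (A4),
\begin{equation}\label{eq:onerun}
\E[V(D^*)-V(\widehat D)]\lesssim\sum_{j\ge0}(2^jh)^{1+\gamma}2^{-j(d+2)}\lesssim h^{1+\gamma}=\Big[N(n\vee1)^{\frac{\gamma}{2k+d-\gamma}}\Big]^{-\frac{1+\gamma}{2+d}} .
\end{equation}

\medskip\noindent\emph{Step 3: proof of the claim.}
Let $\theta=(2+d)/(2k+d)\le1$. If $ry^\theta>1/2$, which includes the case $n=0$, the initial cohort suffices:
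\[
\nu(x)a^{2+d}\ge Na^{2+d}=r^\gamma y^{2+d}\gtrsim y^{2+d-\theta\gamma}\ge y .
\]
Otherwise let $\lambda\ge1$ be the largest level with $r_\lambda\ge ry^\theta$. Since $n\le N$, we have $h^{2+d}\le r^{2k+d}$, that is, $h^\theta\le r$. Thus $a^\theta\le r_\lambda<1$, and so $a\le r_l$ for all $l\le\lambda$.

For a constant $C_1\ge2^\gamma$ chosen below, let $F_l$ be the event that stages $1,\dots,l-1$ are carried out, that $x\in S_l$, and that $\Pi(S_j)\le C_1r_j^\gamma$ for $1\le j\le l$. The event $F_1$ is certain. On $F_l$ with $l\le\lambda$, we have for all $j\le l$
\begin{equation}\label{eq:w}
w_j\le C_1(r/r_j)^{2k+d-\gamma}\le C_1y^{-2}4^{j-\lambda},
\end{equation}
because $\theta(2k+d-\gamma)=2+d-\theta\gamma\ge2$. Take $y_0=2\sqrt{C_1}$. Then $\sum_{j\le l}\sqrt{w_j}\le1$, so stage $l$ is carried out, and $t_l\gtrsim y2^{\lambda-l}$.

Condition on the past, and suppose that $F_l$ holds with $l<\lambda$. Let $T_x$ be the level-$l$ cell containing $x$, and let $g_{\min}$ be the minimum of $g$ over the active cells. Since $a\le r_l$, \eqref{eq:G2} gives
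\[
g_0-C_gr_l^k\le g_{\min}\le g(T_x)\le g_0+2C_gr_l^k .
\]
Call an estimate accurate if its error is at most $r_l^k$. By \eqref{eq:G1}, Lemma~\ref{lem:min} and Markov's inequality, the following hold except with probability $\lesssim t_l^{-q}$: both $\widehat g_{\min}$ and $\widehat g(T_x)$ are accurate, and the active cells with inaccurate readings have total mass at most $r_l^\gamma$.

In that case $\widehat g(T_x)\le\widehat g_{\min}+(3C_g+2)r_l^k$, so $x\in S_{l+1}$. A retained cell $T$ with an accurate reading has $g(T)-g_0\le(5C_g+4)r_l^k$. By \eqref{eq:G2}, $|f|\le C_2r_l$ on such a cell, where $C_2=\{(6C_g+4)/c_g\}^{1/k}$. By (A4),
\[
\Pi(S_{l+1})\le(K_2C_2^\gamma+1)r_l^\gamma=C_1r_{l+1}^\gamma\qquad\text{for the choice }C_1=2^\gamma(K_2C_2^\gamma+1).
\]
So $F_{l+1}$ holds. Summing over $l$ gives $\PP(F_\lambda^c)\lesssim\sum_{l<\lambda}(y2^{\lambda-l})^{-q}\lesssim y^{-q}$.

Finally, $(N/n)r^{-(2k+d)}=h^{-(2+d)}$ and $r_\lambda<2ry^\theta$. On $F_\lambda$, \eqref{eq:intensity} and \eqref{eq:w} therefore give
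\[
\nu(x)\ge(N/n)r_\lambda^{-(2k+d)}t_\lambda\gtrsim(hy)^{-(2+d)}y=a^{-(2+d)}y .
\]
This proves \eqref{eq:claim}.

\medskip\noindent\emph{Step 4: the $(N,B)$-trial.}
Now let $N$, $B$ and $k$ be as in the theorem, and put $N'=\lfloor N/(2C_0)\rfloor$. If $N'=0$, any fixed rule satisfies the bound, because $f$ is bounded. Otherwise, run Steps 1 and 2 of Algorithm 1 with the open gauge and inputs $N'$ and $\lfloor B/(2C_0)\rfloor$. If $k<\infty$, run them again with the cumulant gauge and inputs $N'$ and $N'$. Then apply Step 3 of the algorithm to the cohorts of both runs together.

By the sample size bounds above, this is an $(N,B)$-trial. Lemma~\ref{lem:final} still applies, and adding cohorts can only increase $\nu(x)$. So \eqref{eq:onerun} holds with the parameters of either run. The smaller of the two bounds is $\lesssim\psi_k(N,B)$. By Lemma~\ref{lem:gauge}, the design uses neither $\gamma$, $K_2$ nor $g_0$.\qed

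\subsection{Proof of Theorem \ref{thm:pair}}

Use Algorithm 1 with the paired gauge. Give each cohort patient a partner from the same eligibility set, and discard the partner's data. The retained cohorts have the same law as before, and enrollment at most doubles. With both inputs equal to $\lfloor N/(2C_0)\rfloor$, the upper bound is \eqref{eq:onerun} with $k=1$. The case $N<2C_0$ is again trivial.

For the lower bound, reveal all assignments to the recruiter. Lemma~\ref{lem:compare}(b) holds for paired randomization: abort before any pair that would violate the limit, and use the conditional independence of the two outcomes. Repeat the proof of Theorem~\ref{thm:lower} with $k=\infty$ and $B=N$. Here $n_0=b_0$, so part (b) can replace part (a) in \eqref{eq:three}. No other step depends on the randomization scheme. The resulting bound is a constant times $\psi_\infty(N,N)=N^{-(1+\gamma)/(2+d-\gamma)}$.\qed

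\end{document}
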